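# Efficient Network Tomography on Balanced Trees by Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network tomography infers a routing tree from similarities measured between pairs of end hosts, and its cost is the number of pairs probed. The main theorem of Eriksson, Dasarathy, Barford and Nowak states that N((ℓ+9) log₂N + 1) probes suffice for a balanced ℓ-ary tree with N end hosts, provided that similarity increases with shared path length. In this paper, we give a proof of a few lines using a different algorithm, which picks a host, removes the right number of its most similar hosts, and repeats. Given ℓ, it recovers the tree exactly with at most ½(ℓ−1)N log_ℓ N probes. No algorithm can guarantee exact recovery under this condition without being given ℓ. When ℓ is not given, a separate argument recovers a binary refinement of the balanced tree within the original bound.

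## I. INTRODUCTION

The routes from one source to N end hosts form a logical tree. Tomographic methods infer this tree from end-to-end statistics, such as delay covariance, that grow with the length of the path two hosts share. Probing every pair is too expensive in a large network, so the pairs must be chosen adaptively.

Eriksson, Dasarathy, Barford and Nowak [1] address this problem under a weak assumption on the measurements, the Monotonic Condition. Their main result [1, Theorem 3] is that a balanced ℓ-ary tree can then be reconstructed from N((ℓ+9) log₂N + 1) pairwise probes. They sort the hosts by similarity to one chosen host and look for a place to cut the list, using a recursive search that runs agglomerative clustering on samples. An outer recursion produces a depth-first search (DFS) ordering, and a merging procedure turns the ordering into a tree.

Our observation is that there is no need to search for the cut. In a balanced ℓ-ary tree, the branch of the root that contains the chosen host has exactly N/ℓ members, and they come first in the sorted list. Cutting there removes the sampling, the agglomerative clustering, the DFS ordering and the recurrence from the proof. It also gives a smaller bound.

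We prove the probing guarantee of [1] with a new algorithm, and do not prove it for the original one. The original is not given ℓ and always returns a binary tree. As we show, exact recovery under the Monotonic Condition is impossible without ℓ. The guarantee must therefore either allow ℓ as an input or accept a refinement of the tree as output. We prove both versions. The first is Theorem 1, whose short proof is the purpose of this paper. The second is Theorem 3, which needs a longer verification argument.

Section II reviews earlier methods, and Section III fixes the model. Section IV contains the algorithm and the entire proof of Theorem 1. Section V treats the case where ℓ is unknown, and Section VI concludes.

## II. RELATED WORK

The closest prior method is the margin-based algorithm of [1], from which we take the step of ranking all hosts against a single host. That algorithm cuts the ranking at a gap larger than a known margin δ. Its analysis [1, Proposition 3] notes that on a balanced tree the pieces cut off have N/ℓ hosts each. We use this size as the rule for cutting, which makes the margin unnecessary. The earlier Sequential algorithm of Ni, Xie, Tatikonda and Yang [2] inserts hosts one at a time and also needs a margin.

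For binary trees, Pearl and Tarsi [3] use O(N log N) tests, each asking which of three leaves is the outlier. Eriksson, Dasarathy, Singh and Nowak [4] implement these tests with similarities. Emamjomeh-Zadeh and Kempe [5] give a self-contained analysis and describe a simple top-down insertion method for trees of logarithmic height. These arguments do not cover ℓ ≥ 3 under the Monotonic Condition. Three hosts in different branches of one router have unconstrained mutual similarities, so the outlier tests need not agree with any binary tree. Krishnamurthy et al. [6] handle noisy, roughly balanced hierarchies with a known branching factor, and recover the clusters of at least logarithmic size.

The ingredients of our proof are familiar in clustering. Property (1) below is the strict separation property of Balcan, Blum and Vempala [7]. Its reading in terms of nearest neighbors underlies the good neighborhood property of Balcan and Gupta [8]. Grouping items around a pivot is used in correlation clustering [9] and for hierarchies generated by ultrametrics [10]. Dreveton et al. [11] study the family of trees that fit one similarity matrix, and note that it always includes the star. Our contribution is to apply these ideas to the theorem of [1]. None of the cited results is needed in the proofs.

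## III. CLUSTERS AND THE MONOTONIC CONDITION

Let X = {x₁, …, x_N} be the end hosts, which are the leaves of an unknown rooted tree T. As in the analysis of [1], T is a *balanced ℓ-ary tree*: every interior node has ℓ ≥ 2 children, and all leaves have depth log_ℓ N.

For distinct hosts a and b, let p_{a,b} count the interior nodes common to their paths from the root. A *probe* of the pair reveals a real similarity s_{a,b} = s_{b,a}. Observed values are stored, so no pair is probed twice.

**Condition 1** ([1]): The similarities satisfy the *Monotonic Condition* if p_{a,b} > p_{a,c} implies s_{a,b} > s_{a,c} for all distinct hosts a, b, c.

**Definition 1:** A *cluster* is the set of end hosts at or below a node of T.

For each m ∈ {1, ℓ, ℓ², …, N}, the clusters of size m partition X. Two hosts in a cluster C share a longer path with each other than with any host outside C. The Monotonic Condition therefore gives

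$$s_{a,b} > s_{a,c} \quad\text{for all distinct } a,b\in C \text{ and all } c\notin C. \tag{1}$$

## IV. LOGICAL TOPOLOGY DISCOVERY USING PEELING

The PEEL procedure divides a set of hosts into blocks of a given size, and PEELTOPOLOGY applies it from the root downward. Ties are broken by host number.

---

**Algorithm 1** - Block Peeling Algorithm - PEEL(Y, m)

**Given:** A set of hosts Y, and a block size m that divides |Y|.

**Main Body:** While hosts remain in Y:

1. Take the lowest-numbered remaining host as the *pivot*, and probe it against all other remaining hosts.
2. Remove the *block* formed by the pivot and the m−1 remaining hosts most similar to it.

**Output:** The blocks.

---

**Algorithm 2** - Peeling Topology Discovery Algorithm - PEELTOPOLOGY(Y, ℓ)

**Given:** A branching factor ℓ, and a set of hosts Y whose size is a power of ℓ.

**Main Body:**

1. If |Y| = 1, return its host as a leaf.
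2. Otherwise, run PEELTOPOLOGY(B, ℓ) for each block B of PEEL(Y, |Y|/ℓ).

**Output:** The ℓ resulting trees, joined under a new root.

---

**Proposition 1:** Assume the Monotonic Condition, and let m be a power of ℓ. If Y contains the size-m cluster of every pivot of PEEL(Y, m), then every block is a cluster.

*Proof:* Suppose the blocks removed so far are clusters. The next pivot lies in none of them, so its cluster of size m is disjoint from them and is still entirely present. By (1), the other m−1 members of this cluster are the m−1 hosts most similar to the pivot. The next block is therefore this cluster. ∎

**Theorem 1:** Let T be a balanced ℓ-ary tree with N end hosts whose similarities satisfy the Monotonic Condition. Given ℓ, PEELTOPOLOGY(X, ℓ) reconstructs T exactly, and the number of probes is at most

$$\ell N\log_\ell N \;<\; N\big((\ell+9)\log_2 N+1\big).$$

*Proof:* If Y is a cluster with |Y| > 1, Proposition 1 shows that PEEL(Y, |Y|/ℓ) returns its ℓ child clusters. Since X is a cluster, the output is T by induction.

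Splitting Y takes ℓ pivots, each with fewer than |Y| probes. The sets Y at any one depth partition X, so each of the log_ℓ N levels costs at most ℓN probes. ∎

This completes the proof of the main theorem. Taking stored values into account improves the constant.

**Proposition 2:** If N is a power of ℓ, then for arbitrary similarities PEELTOPOLOGY(X, ℓ) uses at most ½(ℓ−1)N log_ℓ N probes.

*Proof:* Each pair of hosts is separated in exactly one call. Suppose that call splits Y into B₁, …, B_ℓ in this order, and that the pair is u ∈ B_i, v ∈ B_j with i < j. We claim the pair is probed only if u is the pivot of B_i.

This is clear for a probe made in that call, and no later call contains both hosts. If the probe was made in an earlier call, one of the two hosts was the pivot of a block containing Y. That host is the lowest-numbered in Y, so it is the pivot of B₁ and must be u.

Each host of B_j is thus charged at most j−1 probes for this call. The average charge is (ℓ−1)/2 per host per level. ∎

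## V. TOPOLOGY DISCOVERY WITH AN UNKNOWN BRANCHING FACTOR

### A. Margin-Based Reconstruction

Under the stronger of the two conditions in [1], the value of ℓ can be read from the data.

**Condition 2** ([1]): For a given δ > 0, the similarities satisfy the *δ-Margin Condition* if, for all distinct hosts a, b, c, we have s_{a,b} > s_{a,c} + δ exactly when p_{a,b} > p_{a,c}.

**Theorem 2:** Under the δ-Margin Condition, with δ given and ℓ unknown, a balanced ℓ-ary tree with N end hosts can be reconstructed exactly from at most ½(ℓ−1)N log_ℓ N probes.

*Proof:* Probe x₁ against all other hosts. By Condition 2, the values within δ of the largest belong exactly to the ℓ−1 siblings of x₁. This reveals ℓ, using only probes that PEELTOPOLOGY makes anyway. Condition 2 implies Condition 1, so Theorem 1 and Proposition 2 apply. ∎

This also implies the margin-based bound of [1, Theorem 2], shown in Table I.

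### B. Monotonic-Based Reconstruction

Under the Monotonic Condition alone, the input ℓ in Theorem 1 cannot be dropped.

**Proposition 3:** No algorithm that is not given ℓ reconstructs every balanced tree exactly under the Monotonic Condition, even if it probes all pairs.

*Proof:* Take a balanced tree of depth at least two, and set s_{a,b} = p_{a,b}. These similarities satisfy Condition 1 for that tree. They also satisfy it for the balanced N-ary tree of depth one, where the condition is vacuous. ∎

Without ℓ, one can still ask for a *binary refinement* of T. This is a binary tree on X in which every cluster of T is the leaf set of some node. Any DFS ordering of its leaves is also a DFS ordering for T.

**Theorem 3:** Under the Monotonic Condition, with ℓ unknown, a binary refinement of a balanced ℓ-ary tree with N end hosts can be found deterministically from at most N((ℓ+9) log₂N + 1) probes.

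*Proof:* We run PEELTOPOLOGY with increasing guesses for ℓ and test the results. The details are in the appendix. ∎

**TABLE I.** Probing bounds for a balanced ℓ-ary tree.

| Method | Condition | Given | Probes |
|---|---|---|---|
| Sequential [2] | δ-Margin | δ | ℓN log_ℓ N |
| [1, Theorem 2], as stated | δ-Margin | δ | N(((ℓ+1)/2 − 1/ℓ) log_ℓ N + 1) |
| Theorem 2 (exact) | δ-Margin | δ | ½(ℓ−1)N log_ℓ N |
| [1, Theorem 3], as stated | Monotonic | – | N((ℓ+9) log₂N + 1) |
| Theorem 1 and Proposition 2 (exact) | Monotonic | ℓ | ½(ℓ−1)N log_ℓ N |
| Theorem 3 (refinement) | Monotonic | – | N((ℓ+9) log₂N + 1) |

*Remark:* There is a further reason to change the algorithm. The last stage in [1] merges neighbors of a DFS ordering in decreasing order of similarity. This compares pairs with no host in common, and Condition 1 need not order such pairs correctly.

For example, take the balanced binary tree with leaves 1, …, 8 in order. Give similarity 5 to siblings, 4 to other pairs in the same half, and 1 to pairs in different halves, except that s_{2,3} = 2 and s_{4,5} = 3. Condition 1 holds, yet {3,4} is merged with {5,6,7,8} before it is merged with {1,2}. PEEL avoids this difficulty because it only compares similarities to a common pivot.

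## VI. CONCLUSIONS / FUTURE WORK

Under the Monotonic Condition, a cluster is determined by its size and one of its members. In a balanced ℓ-ary tree with ℓ given, all the sizes are known, so ℓ pivots resolve each router. The probing bound of [1] follows at once, with a better constant.

The argument relies on exact balance and on Condition 1 holding for every triple of hosts. Measured networks need not have either property, and it would be useful to know how far peeling extends to approximately balanced trees and noisy probes.

## VII. APPENDIX

### A. Proof of Theorem 3

Call an integer k ≥ 2 a *candidate* if N is a power of k. The true value ℓ is a candidate. By unique factorization, all candidates are powers of the smallest one, q. Throughout, "cluster" refers to the true tree T.

*Procedure.* For each candidate g in increasing order, run the following round. Stop after the first round that is not abandoned.

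1. Start a new list containing the tree T_g = PEELTOPOLOGY(X, g).

2. For each power m of q with 1 < m < N, form a partition P_m of X as follows. Take the level of T_g whose leaf sets Z have the smallest size that is at least m, and apply PEEL(Z, m) to each. In every block B, *mark* the pivot a_B and a host z_B ∈ B∖{a_B} least similar to a_B. Set P_N = {X}.

3. For each candidate k > g, test the blocks of P_m for m = N/k, N/k², …, k in this order. (There is nothing to test if k = N.) A block B *passes* if it lies inside a block Y of P_{km}, and a_B is strictly more similar to z_B than to every marked host of the other blocks of P_m inside Y.

   - If all blocks pass, add to the list the tree whose levels are P_N, P_{N/k}, …, P_k and the singletons.
   - Otherwise, take the first failing block, and let PEEL(Z, m) be the call that produced it. Probe every pivot of that call against all of X. If each of these pivots has its m−1 most similar hosts inside Z, *skip* k. If not, *abandon* the round.

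*The final round has g ≤ ℓ.* If g = ℓ, then T_g = T by Theorem 1. Each Z is then a cluster of size at least m, so by (1) it contains the m−1 hosts most similar to any of its members. This round is not abandoned.

*The final list contains T.* This is clear if g = ℓ, so suppose g < ℓ and consider Step 3 for k = ℓ. Assume that P_{km} consists of clusters, as P_N does.

Suppose first that all blocks of P_m pass. Fix Y ∈ P_{km}, which is then the union of k blocks. For each such block B, let C_B be the child cluster of Y containing a_B. If C_B contained a marked host v of another block, every host of B∖{a_B} would be more similar to a_B than v is. Then (1) would give B ∪ {v} ⊆ C_B, which is impossible because |C_B| = |B| = m.

The k pivots therefore lie in different children, so the sets C_B cover Y. The host z_B lies in one of them, and by the previous paragraph it can only be C_B. By (1) and the choice of z_B, we get B ⊆ C_B, so B = C_B. Hence P_m also consists of clusters.

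Suppose instead that a block B of P_m fails. By (1), any block that is a cluster passes, so B is not a cluster. By Proposition 1, the size-m cluster of some pivot of the corresponding call PEEL(Z, m) is not contained in Z. That cluster consists of the pivot and its m−1 most similar hosts in X, so the round is abandoned. This cannot happen in the final round.

By induction down the levels, all tests for k = ℓ pass, and T is listed.

*Combining the list.* Suppose nodes of two listed trees have leaf sets A and A′ that are neither disjoint nor nested. We use the standard argument that two such sets cannot both satisfy (1) (see [11]). Choose a ∈ A∩A′, b ∈ A∖A′ and c ∈ A′∖A, and probe s_{a,b} and s_{a,c}. If s_{a,b} ≤ s_{a,c}, then A is not a cluster, and otherwise A′ is not. Discard the corresponding tree and repeat.

The tree T is never discarded. At the end, the leaf sets in the surviving trees are pairwise disjoint or nested, so together they form a single tree. Splitting its nodes of higher degree arbitrarily gives a binary refinement of T. The list has at most log₂N trees, so this stage uses at most 2(log₂N − 1) ≤ N probes.

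*Counting the probes.* Consider round g, and put h = log_g N.

- Step 1 costs at most (g−1)Nh/2, by Proposition 2.
- In Step 2, a call PEEL(Z, m) has r = |Z|/m pivots. Here r is a power of q smaller than g, so r ≤ g/2. The first pivot was probed against Z in Step 1, and the others cost at most ((r−1) + … + 1)m = (r−1)|Z|/2. For fixed Z, the values of r are distinct and sum to at most g−1. Summing over the h interior levels of T_g gives at most (g−1)Nh/2.
- In Step 3, there are fewer than h candidates k, since their values log_k N are distinct positive integers below h. For each k, the tests cost at most 2(k−1)(N/k + N/k² + …) = 2N. The check after a failure costs at most rN ≤ gN/2.

The round therefore costs at most

$$\Big(g-1+2+\frac g2\Big)Nh\;\le\;2gNh\;=\;\frac{2g}{\log_2 g}\,N\log_2N .$$

We have 2g/log₂g ≤ g/2 for g ≥ 16, and a direct check gives 2g/log₂g ≤ g/2 + 3 for 2 ≤ g < 16. Successive guesses at least double and never exceed ℓ. They therefore sum to less than 2ℓ, and at most three of them are below 16.

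All rounds together thus cost at most (ℓ+9)N log₂N probes. Adding at most N probes for combining the list gives the stated bound. ∎
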